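\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\title{Deep limits and spontaneous stochasticity\\ for unscaled residual networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomly initialized residual networks of fixed width with no depth-dependent factor in front of the residual branch. For sigmoidal blocks and for pre-normalized blocks, at every width $N\ge3$, we prove that the network divided by the square root of its depth has a limit. The limit is a random probability measure, and distinct inputs are sent to independent samples from it. For pre-normalized blocks we determine exactly when this measure is a point mass, which locates the edge of chaos at each finite width. For sigmoidal blocks it is never a point mass. There the network converges to a rough stochastic flow in which trajectories with the same starting point and the same noise separate at once, and the output measure has mean correlation dimension $N-1$. We also find the cut-off depth at which two nearby inputs separate.
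\end{abstract}

\section{Introduction}

In this paper we determine what a random residual network of fixed width converges to when its depth tends to infinity and its layers are left unscaled. In general the limit is not a function of the input. It is a random measure, of a kind first met in the theory of turbulent transport.

\subsection{Background}

A residual network of depth $n$ is a recursion
\[
x_m=x_{m-1}+\alpha F_m(x_{m-1}),\qquad m=1,\dots,n.
\]
The choice $\alpha=1/n$ leads to neural ODEs \cite{Chen}. With independent centered layers, $\alpha=n^{-1/2}$ leads to SDEs \cite{PF,Hayou,Marion}, as was recently shown also for transformers \cite{Agazzi,Fedorov}. In these limits the output is a function of the input and the noise.

The standard architectures \cite{He,Xiong} have $\alpha=1$. Avelin and Karlsson \cite{AK} argued that this fixed time-step dynamics is the one to study. They recalled the expectation in \cite{EMW} that it has no continuum limit, and suggested that some rescaling of it might nevertheless converge. Their ergodic theorems give such limits, for instance of $x_n/n$, when the layers are non-expansive. For the centered initializations considered here the layers expand distances with positive probability and $x_n/n\to0$, so a finer limit is needed.

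For $\alpha=1$ the behavior of several inputs is mainly understood at infinite width. Yang and Schoenholz \cite{YS} derived, by mean field theory, polynomial convergence of correlations and gradients of size $e^{\Theta(\sqrt n)}$ for TanH blocks. Power-law Jacobians for normalized blocks appear in \cite{DHG}. At finite width, Agazzi et al.\ \cite{Agazzi} prove synchronization for a model with $\alpha$ of order $n^{-1/2}$ that is projected to the sphere after every layer. The cut-off observed in \cite{AK} for networks without skip connections has been proved, for Gaussian weights and one input, by Avelin \cite{Avelin}. We know of no limit theorem for the joint law of several inputs when $\alpha=1$ and the width is fixed.

\subsection{Our contribution}

We prove such a theorem for the two usual kinds of bounded residual blocks.
\begin{itemize}
\item The deep limit exists at the scale $\sqrt n$. The network maps every non-atomic data distribution to the same random measure $Q$ (Theorem~\ref{thm:limit}).
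\item For pre-normalized blocks, $Q$ is a point mass if and only if an explicit number $\kappa$ is at most $1$, and gradients grow like $n^{\kappa/2}$ (Theorem~\ref{thm:norm}).
\item For sigmoidal blocks the continuum limit exists from every starting point, but it is not a flow of maps (Theorem~\ref{thm:flow}). The output measure has mean correlation dimension $N-1$ (Theorem~\ref{thm:dim}).
\item Inputs at distance $\eps$ separate at depth about $\log^2(1/\eps)$ for sigmoidal blocks, and about $\eps^{-2/(\kappa-1)}$ for pre-normalized blocks with $\kappa>1$ (Theorem~\ref{thm:cutoff}).
\end{itemize}

The splitting of trajectories in a rough random field is called \emph{spontaneous stochasticity}. It was found by Bernard, Gaw\k{e}dzki and Kupiainen \cite{BGK} in Kraichnan's model of turbulence. Le Jan and Raimond \cite{LR1,LR2} built its mathematical theory, and our limit is a statistical solution in their sense. The covariance of a rough field does not by itself determine the flow, since an approximation may produce sticky particles \cite{LR2,GH}. The main task is thus to find which solution the network selects, without adding any independent noise to the inputs.

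Our Lyapunov functions near the diagonal follow the ideas of Baxendale and Stroock \cite{BS,Bax} for smooth flows on compact manifolds. Lyapunov exponents have also been used by Luo and Zhao \cite{LZ} to rule out strong solutions of certain critical SDEs.

\section{The dynamics of unscaled residual networks}

We fix the width $N\ge3$ and the number $M\ge1$ of hidden neurons in a block. The layer maps and the network are
\[
T_m(x)=x+V_m\Phi_m(x),\qquad X_n(x)=T_n\cdots T_1x,\qquad x\in\R^N .
\]
The pairs $(V_m,\Phi_m)$ are independent copies of $(V,\Phi)$. Here $V$ is an $N\times M$ matrix of independent standard Gaussians, and $\Phi:\R^N\to\R^M$ is a random map independent of $V$. Write $\hat x=x/|x|$, with $\hat0=e_1$, and let $\theta(x,x')\in[0,\pi]$ be the angle between $\hat x$ and $\hat x'$. We consider two kinds of blocks.

\begin{description}
\item[(S) Sigmoidal blocks.] $\Phi(x)=\sigma(Wx+b)$. The entries of $W$ and $b$ are independent centered Gaussians with variances $s_w^2>0$ and $s_b^2>0$. The activation is $C^1$ with $0<\sigma'(z)\le \mathrm{const}/(1+z^2)$. Examples are TanH and the logistic function.

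\item[(N) Pre-normalized blocks.] $\Phi(x)=\Psi(\hat x)$, where $\Psi$ is a random Lipschitz map on the unit sphere. Its law is invariant under orthogonal maps of the argument, and $\|\Psi\|_\infty+\mathrm{Lip}(\Psi)$ has all moments. The matrix $(\E\,\Psi(u_i)\cdot\Psi(u_j))$ is positive definite whenever $u_1,\dots,u_k$ are pairwise non-parallel, and $\Psi$ is not almost surely odd.
\end{description}

In both cases $\E\,\Phi(x)\cdot\Phi(x')-\rho(\theta(x,x'))\to0$ as $\min(|x|,|x'|)\to\infty$, for a continuous function $\rho$. Conjugating the layers by a dilation preserves both classes, so we may and do assume $\rho(0)=1$.

In case (S), with $\sigma_\pm=\sigma(\pm\infty)$, a random hyperplane separates two directions with probability $\theta/\pi$, and so
\begin{equation}\label{eq:rhoS}
\rho(\theta)=1-\ell\theta,\qquad \ell=\frac{(\sigma_+-\sigma_-)^2}{\pi(\sigma_+^2+\sigma_-^2)}\in(0,2/\pi].
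\end{equation}
In case (N) the assumptions give $\min(1+\rho)>0$. Restricting to a great circle, $\rho(\theta)=\sum c_j\cos j\theta$ with $c_j\ge0$. The Lipschitz bound makes $\chi=\sum j^2c_j>0$ finite, and
\begin{equation}\label{eq:rhoN}
1-\rho(\theta)\le\chi\theta^2/2,\qquad 1-\rho(\theta)\sim\chi\theta^2/2\quad\text{as }\theta\to0 .
\end{equation}

\begin{example}
Let $\Psi(u)=\sigma(Wu+b)$ with Gaussian $W,b$, where $\sigma$ is Lipschitz and not affine. We allow $s_b=0$ if $\sigma$ is not odd. Then (N) holds. Indeed, the Hermite expansion writes $\rho$ as a power series in the correlation of the pre-activations, with nonnegative coefficients of which infinitely many are positive. The entrywise powers of the correlation matrix are positive semidefinite and tend to the identity. Here
\[
\chi=s_w^2\,\E\sigma'(Z)^2/\E\sigma(Z)^2,\qquad Z\sim\mathcal N(0,s_w^2+s_b^2).
\]
\end{example}

\section{Framework and strategy}

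We study the rescaled trajectories
\[
Y^n_t(x)=n^{-1/2}X_{nt}(x),\qquad t\ge0,
\]
interpolated linearly between layers, in the space $C([0,\infty),\R^N)$ with locally uniform convergence. One step is $y\mapsto y+n^{-1/2}V\Phi(\sqrt n\,y)$. This resembles an Euler scheme, with two differences. All inputs start in the limit from the origin, where the coefficient is discontinuous. Moreover a sigmoidal activation turns into a step function.

Choose a map $\varphi=(\varphi_j)$ from the sphere to $\ell^2$ with $\sum_j\varphi_j(u)\varphi_j(u')=\rho(\theta(u,u'))$. Let $B=(B^j)$ be independent Brownian motions in $\R^N$. The candidate limit equation is
\begin{equation}\label{eq:sde}
dY_t=\sum_j\varphi_j(\hat Y_t)\,dB^j_t,\qquad Y_0=y .
\end{equation}
Each weak solution is a Brownian motion, and the joint law of $(B,Y)$ is determined by $y$ (Lemma~\ref{lem:joint}). But $Y$ need not be a function of $B$. We define the random measures
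\[
Q^y=Q^y(B)=\text{the conditional law of the path $Y$ given $B$},\qquad Q=Q^0,
\]
in a version jointly measurable in $(y,B)$. We write $Q^y_t$ for the marginal at time $t$. The law $\E[Q^{\otimes k}]$ is obtained by drawing $Q$ and then drawing $k$ independent paths from it.

The proofs, which are in the appendices, have three steps.
\begin{enumerate}
\item Every subsequential limit of $k$ trajectories solves \eqref{eq:sde} with a common noise.
\item Except in the ordered phase, the limiting trajectories are never parallel at positive times. The key fact is that the area spanned by two hidden states is exactly a time-changed Bessel process of dimension $N-1$, already in the discrete network.
\item This property identifies the limit, by symmetry away from the origin and by ergodicity in logarithmic time at the origin. In the ordered phase we show instead that $Y$ is a function of $B$.
\end{enumerate}

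\section{Main results}

\subsection{The deep limit}

\begin{theorem}\label{thm:limit}
Assume \textup{(S)} or \textup{(N)}, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] For any distinct inputs $x^1,\dots,x^k$, the law of $(Y^n(x^1),\dots,Y^n(x^k))$ converges to $\E[Q^{\otimes k}]$.
\item[(b)] For any non-atomic probability measures $\mu,\mu'$ on $\R^N$, their images under the same network satisfy $(Y^n_*\mu,Y^n_*\mu')\to(Q,Q)$ in law.
\end{enumerate}
\end{theorem}

The law of $Q$ depends only on $N$ and $\rho$. In particular all odd sigmoidal activations have the same limit, whatever $M$, $s_w$ and $s_b$ are. At $t=1$ the theorem also applies to the reverse order $T_1\cdots T_n$, which has the same law.

The theorem describes the decision functions $f_n(x)=f(X_n(x)/\sqrt n)$ as well, for $f$ bounded and continuous. Applying (b) to the positive and negative parts of a label $g\in L^1(\mu)$ shows that the covariance of $f_n$ and $g$ under $\mu$ tends to zero in probability. The variance of $f_n$ under $\mu$ converges in law to the variance of $f$ under $Q_1$. So the network forgets its input, but it becomes constant only if $Q_1$ is a point mass.

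\subsection{Pre-normalized case}

Let $\omega$ be the angle between a fixed direction and a uniformly random direction in $\R^N$. Define $\kappa=\kappa(N,\chi)$ by
\begin{equation}\label{eq:kappa}
\frac1{1+\kappa}=\E\,\frac1{1+\chi\sin^2\omega}.
\end{equation}

\begin{theorem}\label{thm:norm}
Assume \textup{(N)}.
\begin{enumerate}
\item[(a)] If $\kappa\le1$, then $Q$ is a.s.\ a point mass. If $\kappa>1$, then a.s.\ $Q_t$ has no atoms for any $t>0$.
\item[(b)] For every $x\ne0$ the Jacobian satisfies $\|DX_n(x)\|=n^{\kappa/2+o(1)}$ a.s. If $\kappa<1$, then also $|X_n(x)-X_n(x')|=n^{\kappa/2+o(1)}$ a.s.\ for every $x'\neq x$.
\end{enumerate}
\end{theorem}

The number $\kappa$ increases strictly with $N$, and $\kappa=\chi(1-1/N)+O(N^{-2})$. So the network is ordered at all widths if $\chi\le1$, and chaotic above a critical width if $\chi>1$. The critical value of $\chi$ is $1+1/N+O(N^{-2})$. It differs from the value $(N-1)/(N-3)$ for isotropic flows on the sphere \cite{Raimond,Agazzi}, because here the lengths of the hidden states take part in the dynamics.

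\begin{example}
For ReLU, $\chi=s_w^2/(s_w^2+s_b^2)\le1$, and the limit is always a point mass. For GELU with $s_w=1$ and no bias, $\chi=1+1/(3+2\pi\sqrt3)$. Evaluating \eqref{eq:kappa} shows that the limit is a point mass for $N\le15$ and non-atomic for $N\ge16$.
\end{example}

\subsection{Sigmoidal case}

In case (N) the map $\varphi$ is Lipschitz, so $Q^y$ is a point mass for $y\ne0$, and trajectories can split only at the origin. In case (S) it is only H\"older continuous of order $1/2$, and they split everywhere. Write $|x\wedge x'|$ for the area of the parallelogram spanned by $x$ and $x'$.

\begin{theorem}\label{thm:flow}
Assume \textup{(S)}. Let $x^i_n/\sqrt n\to y^i\ne0$ for $i=1,\dots,k$, where the $y^i$ need not be distinct. Suppose that $|x^i_n\wedge x^j_n|\ge e^{-o(\sqrt n)}$ for $i\ne j$. Then the law of $(Y^n(x^1_n),\dots,Y^n(x^k_n))$ converges to
\[
\E\big[Q^{y^1}\otimes\dots\otimes Q^{y^k}\big].
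\]
Moreover, for every $y\in\R^N$, a.s.\ $Q^y_t$ has no atoms for any $t>0$.
\end{theorem}

For instance, a transversal perturbation of size $e^{-n^{1/3}}$ of a hidden state of size $\sqrt n$ is enough to produce, in the limit, a conditionally independent trajectory. There is no ordered phase, however small the weights are. Although the outputs do not collapse, they cluster.

\begin{theorem}\label{thm:dim}
Assume \textup{(S)}. Then
\[
\E\,(Q_1\otimes Q_1)\{(y,y'):|y-y'|\le r\}=r^{N-1+o(1)}\qquad\text{as }r\to0,
\]
and a.s.\ $Q_1$ gives no mass to any set of Hausdorff dimension less than $N-1$.
\end{theorem}

The mean measure $\E Q_1$ is the standard Gaussian, for which the exponent would be $N$.

\section{Cut-off for nearby inputs}

As in \cite{AK}, one can ask how the behavior changes with the depth when the precision is finite. We measure the precision by the distance $\eps$ between two inputs.

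\begin{theorem}\label{thm:cutoff}
Assume \textup{(S)}, or \textup{(N)} with $\kappa>1$. Fix $x\ne0$ and $\eta>0$. Let $|x_\eps-x|=\eps\to0$ and $n=n(\eps)\to\infty$.
\begin{enumerate}
\item[(a)] Suppose $n/\log^2(1/\eps)\to0$ in case \textup{(S)}, or $n\le\eps^{-2/(\kappa-1)+\eta}$ in case \textup{(N)}. Then $Y^n(x)-Y^n(x_\eps)\to0$ in probability.
\item[(b)] Suppose $n/\log^2(1/\eps)\to\infty$ in case \textup{(S)}, or $n\ge\eps^{-2/(\kappa-1)-\eta}$ in case \textup{(N)}. Then the law of $(Y^n(x),Y^n(x_\eps))$ converges to $\E[Q\otimes Q]$.
\end{enumerate}
\end{theorem}

The two limit laws are mutually singular. The limiting dynamics of $X_n/\sqrt n$ is time-homogeneous in $\log n$, and on that scale the passage to equilibrium is abrupt. This is a cut-off for convergence in law; we make no claim about total variation.

\section{Conclusion and outlook}

The fixed time-step dynamics of \cite{AK} has a deep limit for both kinds of bounded blocks, once the limit is allowed to be a random measure. This also makes the doubts in \cite{EMW} precise: for sigmoidal blocks there is a limit equation, but its solutions are not determined by the input and the noise.

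We have not treated widths $1$ and $2$, non-Gaussian output weights, or unbounded blocks such as ReLU without normalization. We also give no rate in Theorem~\ref{thm:limit}. It would be interesting to know how the depth needed to forget the input grows with the width, and whether $Q_1$ is singular in the sigmoidal case.

\appendix

\section{Motions of several points}

The letters $c,C$ denote positive constants that may change from line to line. A \emph{$k$-point motion} is a continuous martingale $(Y^1,\dots,Y^k)$ with
\[
d\langle Y^i_\alpha,Y^j_\beta\rangle=\delta_{\alpha\beta}\,\rho(\theta(Y^i,Y^j))\,dt .
\]
Each $Y^i$ is a Brownian motion by L\'evy's theorem. Let $G_k$ be the open set of $k$-tuples of nonzero, pairwise non-parallel vectors. It is connected, since its complement is algebraic of codimension at least $N-1\ge2$. We call a motion \emph{free} if a.s.\ it lies in $G_k$ for all $t>0$.

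The matrix $(\rho(\theta(y^i,y^j)))$ is continuous and positive definite on $G_k$. In case (N) this is assumed. In case (S) it is a multiple of the Gram matrix of the step functions $w\mapsto\sigma_{\operatorname{sign}(w\cdot y^i)}$. These are linearly independent because they jump across different hyperplanes.

We use three classical facts.
\begin{description}
\item[(F1)] On an extension of the probability space, the components of a $k$-point motion solve \eqref{eq:sde} with a common $B$ (martingale representation, \cite[Chapter 8]{DZ1}).
\item[(F2)] Weak solutions that are coupled conditionally independently given $B$ solve \eqref{eq:sde} in a common filtration \cite{YW}.
\item[(F3)] On a connected open set, a diffusion with continuous coefficients and positive definite diffusion matrix is unique in law up to its exit time. If it never exits, its semigroup $P_s$ is strong Feller and irreducible \cite{SV,Pinsky}. If it also has an invariant probability measure $\pi$, then $P_sg\to\pi(g)$ pointwise for all bounded measurable $g$ (Doob's theorem, \cite[Chapter 4]{DZ2}).
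\end{description}

For two points $y,y'$ we use the coordinates $S=(y+y')/\sqrt2$ and $D=(y-y')/\sqrt2$, and we let $\omega$ be the angle between $S$ and $D$. The generator of the two-point motion is
\begin{equation}\label{eq:gen}
\A=\frac{1+\rho(\theta)}2\Delta_S+\frac{1-\rho(\theta)}2\Delta_D .
\end{equation}
We have $|y\wedge y'|=|S||D|\sin\omega$ and $2y\cdot y'=|S|^2-|D|^2$. With $r=|D|/|S|$ this gives
\begin{equation}\label{eq:angle}
\tan\theta=\frac{2r\sin\omega}{1-r^2}\quad\text{if }r<1,\qquad \theta\le Cr\quad\text{always}.
\end{equation}

\subsection{Compactness and area}

\begin{lemma}\label{lem:tight}
If $x^i_n/\sqrt n\to y^i$, then $(Y^n(x^1_n),\dots,Y^n(x^k_n))$ is tight, and every limit is a $k$-point motion started from $(y^1,\dots,y^k)$.
\end{lemma}

\begin{proof}
The increments $V\Phi(x)$ are centered and have uniformly bounded fourth moments. Burkholder's inequality and Kolmogorov's criterion give tightness and uniform square integrability. The covariance of the increments at $x,x'$ is $K(x,x')I$, where $K(x,x')=\E\,\Phi(x)\cdot\Phi(x')$ is bounded and $K(x,x)\ge c$.

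The compensators are uniformly Lipschitz in $t$, so along a subsequence they converge jointly with the paths. Their limits are the brackets of the limiting martingale. Each coordinate has bracket growing at rate at least $c$, so by the occupation time formula each $Y^i$ spends zero time at the origin. Away from the origin, $K(\sqrt n\,y,\sqrt n\,y')\to\rho(\theta(y,y'))$ locally uniformly. Skorokhod's representation and dominated convergence now identify the brackets.
\end{proof}

The following identity is used for both the limit and the network. For scalars $s,s'$ and $\xi\in\R^N$,
\begin{equation}\label{eq:wedge}
(x+s\xi)\wedge(x'+s'\xi)=x\wedge x'+\xi\wedge u,\qquad u=sx'-s'x .
\end{equation}
If $u\ne0$, we can write $x\wedge x'=v\wedge u$ with $v\perp u$. The norm of \eqref{eq:wedge} is then $|u|\,|v+\xi^\perp|$, where $\xi^\perp$ is the projection of $\xi$ on $u^\perp$. Hence, for standard Gaussian vectors $\xi\in\R^N$ and $\zeta\in\R^{N-1}$,
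\begin{equation}\label{eq:bessel}
|(x+s\xi)\wedge(x'+s'\xi)|\overset{d}{=}\big|a e_1+|u|\zeta\big|,\qquad a=|x\wedge x'|.
\end{equation}

\begin{lemma}\label{lem:area}
Let $(Y,Y')$ be a two-point motion and $a_t=|Y_t\wedge Y'_t|$. Almost surely:
\begin{enumerate}
\item[(i)] once $a_t$ is positive, it stays positive;
\item[(ii)] in case \textup{(N)}, $Y_t=Y_t'$ for almost every $t$ such that $a_t=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (F1), $A=Y\wedge Y'$ satisfies $dA=\sum_j dB^j\wedge u_j$, where $u_j=\varphi_j(\hat Y)Y'-\varphi_j(\hat Y')Y$. Put
\[
\lambda=\sum_j|u_j|^2=(1+\rho)|D|^2+(1-\rho)|S|^2 .
\]
The computation after \eqref{eq:wedge} shows that $a^2$ has drift $(N-1)\lambda$ and quadratic variation $4a^2\lambda\,dt$. So while $a>0$, the drift of $\log a$ is $(N-3)\lambda/(2a^2)\ge0$. Its martingale part is a time-changed Brownian motion and cannot tend to $-\infty$. Starting from every rational time, we get (i).

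The occupation time formula for the coordinates of $A$ gives $\int 1_{\{A_t=0\}}\lambda_t\,dt=0$. In case (N) we have $\lambda\ge c|D|^2$, which proves (ii).
\end{proof}

By (i), a motion is free as soon as each pair has $a_t>0$ for almost every $t$.

\subsection{Identifying free motions}

\begin{lemma}\label{lem:joint}
Suppose $k=1$ or $(y^1,\dots,y^k)\in G_k$. For solutions of \eqref{eq:sde} from these points with a common noise, the law of $(B,Y^1,\dots,Y^k)$ is unique. Given $B$, the $Y^i$ are independent with laws $Q^{y^i}(B)$.
\end{lemma}

\begin{proof}
The law of $Y=(Y^1,\dots,Y^k)$ is unique, by L\'evy's theorem if $k=1$, and by Lemma~\ref{lem:area}(i) and (F3) otherwise. To include $B$ we use Cherny's argument \cite{Cherny}.

Let $\Pi_t$ be the orthogonal projection of $\ell^2$ on the span of the $\varphi(\hat Y^i_t)$, and let $B'$ be an independent copy of $B$. Then $d\bar B=(1-\Pi)dB+\Pi\,dB'$ defines independent Brownian motions orthogonal to $Y$. Change the measure by a stochastic exponential of $\bar B$ with deterministic integrand. By Girsanov's theorem $Y$ remains a $k$-point motion, so its law does not change. These exponentials are total, so $Y$ is independent of $\bar B$.

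Now $(1-\Pi)dB=(1-\Pi)d\bar B$, and $\Pi\,dB$ is recovered from $dY$ by inverting the Gram matrix. So the law of $(B,Y)$ is unique. For $k=1$ a solution exists by (F1). For general $k$ the conditionally independent coupling is a solution by (F2), and hence is the unique one.
\end{proof}

We record two consequences. First, let $B^\eps=B_{\eps+\cdot}-B_\eps$. Applying the lemma after time $\eps>0$ to a free motion with filtration $(\mathcal F_t)$ gives, for bounded $f_i$,
\begin{equation}\label{eq:restart}
\E\Big[\prod_if_i(Y^i_{\eps+\cdot})\,\Big|\,\mathcal F_\eps\vee\sigma(B)\Big]=\prod_iQ^{Y^i_\eps}(B^\eps)(f_i).
\end{equation}
Second, for $s>0$ and $O$ orthogonal, let $(R_{s,O}Y)_t=sOY_{t/s^2}$. If $Y$ solves \eqref{eq:sde} from $y$, then $R_{s,O}Y$ solves it from $sOy$. Its noise is obtained from $B$ by Brownian scaling, by $O$, and by a unitary map of $\ell^2$ taking $\varphi(u)$ to $\varphi(Ou)$. These maps are invertible, so
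\begin{equation}\label{eq:sym}
Q^{sOy}\overset d=(R_{s,O})_*Q^y .
\end{equation}

\begin{proposition}\label{prop:away}
A free motion started from nonzero points $y^1,\dots,y^k$, distinct or not, has law $\E[Q^{y^1}\otimes\dots\otimes Q^{y^k}]$.
\end{proposition}

\begin{proof}
Fix one component $Y$, its starting point $y$, and a bounded continuous function $f$ on paths. Put $\xi_0=Q^y(B)(f)$ and $\xi_\eps=Q^{Y_\eps}(B^\eps)(f)$. The function $m(z)=\E[Q^z(f)^2]$ satisfies $m(sOy)=\E[Q^y(f\circ R_{s,O})^2]$ by \eqref{eq:sym}. Points near $y\neq0$ have the form $sOy$ with $(s,O)$ near the identity, so $m$ is continuous at $y$. Since $Y_\eps$ is independent of $B^\eps$,
\[
\E\xi_\eps^2=\E\, m(Y_\eps)\to\E\xi_0^2\qquad\text{as }\eps\to0.
\]
By \eqref{eq:restart} we also have
\[
\E[\xi_\eps\xi_0]=\E[f(Y_{\eps+\cdot})\xi_0]\to\E[f(Y)\xi_0]=\E\xi_0^2 .
\]
Hence $\xi_\eps\to\xi_0$ in $L^2$. Take expectations in \eqref{eq:restart} and let $\eps\to0$.
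\end{proof}

\begin{proposition}\label{prop:origin}
Let $\mathcal K$ be a nonempty compact set of laws of free $k$-point motions from the origin, invariant under Brownian scaling. Then $\mathcal K=\{\E[Q^{\otimes k}]\}$.
\end{proposition}

\begin{proof}
Under a law in $\mathcal K$, the process $Z_s=e^{-s/2}Y_{e^s}$, $s\in\R$, is a diffusion on $G_k$ with the same diffusion matrix as $Y$ and drift $-z/2$. By Lemma~\ref{lem:area}(i), (F3) applies to its semigroup $P_s$.

The laws of the $Z_s$ are time-one marginals of elements of $\mathcal K$. These form a compact set of measures carried by $G_k$, so they are tight in $G_k$ by Prokhorov's theorem. The Krylov--Bogoliubov theorem gives an invariant probability measure $\pi$.

For bounded measurable $g$, the functions $g_m=\sup_{l\ge m}|P_lg-\pi(g)|$, with $l,m$ integers, decrease to zero. The $P_1g_m$ are continuous, so they tend to zero locally uniformly by Dini's theorem. Thus $P_lg\to\pi(g)$ locally uniformly, and tightness gives
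\[
\E g(Z_s)=\E P_lg(Z_{s-l})\to\pi(g).
\]
So $Z$ is the stationary diffusion, and $\mathcal K$ has one element.

To identify it, let $f_1,\dots,f_k$ be bounded functions of the path after some time $t_0>0$. Let $Y$ now be a single solution from the origin. By martingale convergence, $\E[f_i(Y)\mid B^\eps]\to Q(f_i)$ as $\eps\downarrow0$. The variable $Y_\eps$ has law $\mathcal N(0,\eps I)$ and is independent of $B^\eps$. So \eqref{eq:restart} and Lemma~\ref{lem:joint} give, for $\eps<t_0$,
\[
\E\prod_i\E[f_i(Y)\mid B^\eps]=\E\prod_if_i(\tilde Y^i),
\]
where $\tilde Y$ is the $k$-point motion started at time $\eps$ from independent $\mathcal N(0,\eps I)$ points. Its $Z$-process starts at time $\log\eps$ from a fixed law on $G_k$, so its law at time $\log t_0$ tends to $\pi$. Letting $\eps\to0$ finishes the proof.
\end{proof}

\subsection{Reduction of Theorems \ref{thm:limit} and \ref{thm:cutoff}(b)}\label{sec:reduce}

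Theorem~\ref{thm:limit}(b) follows from (a). The random measures are tight because their means converge. Independent samples from $\mu$ and $\mu'$ are a.s.\ distinct. So by (a) and dominated convergence, all joint moments of the integrals of bounded continuous functions converge to those for $(Q,Q)$.

Now assume (S), or (N) with $\kappa>1$. Fix $k$ and $R$, and in case (N) fix $0<\gamma<(\kappa-1)/2$. Consider a sequence of real depths $n\to\infty$ and of $k$-tuples of inputs in the ball of radius $R$, with smallest mutual distance $\eps>0$. Call it \emph{admissible} if
\[
\frac{\log^+(1/\eps)}{\sqrt n}\to0\quad\text{in case (S)},\qquad \limsup\frac{\log(1/\eps)}{\log n}\le\gamma\quad\text{in case (N)}.
\]
Let $\mathcal K$ be the set of limit laws along admissible sequences. By Lemma~\ref{lem:tight} it is a nonempty set of motions from the origin. It is tight because the components are Brownian, and closed by a diagonal argument. It is scale invariant because $n$ can be replaced by a constant multiple.

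By Proposition~\ref{prop:origin}, Theorems~\ref{thm:limit}(a) and \ref{thm:cutoff}(b) follow once we show that \emph{every admissible limit is free}. It suffices to do so for $k=2$, which we do in Sections~\ref{sec:freeS} and \ref{sec:freeN}. The remaining case $\kappa\le1$ is in Section~\ref{sec:ordered}.

\section{Sigmoidal blocks}

\subsection{Growth of the area}

Take two states with $|x|\ge|x'|$ and $x\ne0$. Write $x'=\alpha x+\delta v$, where $v\perp x$ is a unit vector, $|\alpha|\le1$ and $\delta\ge0$. Then $a=|x\wedge x'|=\delta|x|$. Let $w,b$ be the weights and bias of the first neuron, and put
\[
z=w\cdot x+b,\qquad z'=w\cdot x'+b,\qquad u=\sigma(z)x'-\sigma(z')x .
\]
Projecting on $x$ gives
\begin{equation}\label{eq:u}
|u|\ge|x|\,|\alpha\sigma(z)-\sigma(z')| .
\end{equation}

\begin{lemma}\label{lem:kick}
With $\bar\delta=\max(1,\delta)$ we have $\P(|u|\ge ca/\bar\delta)\ge c\bar\delta/(1+|x|)$.
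\end{lemma}

\begin{proof}
Write $z'=z_0+\delta\,w\cdot v$ with $z_0=\alpha\,w\cdot x+b$. The centered Gaussian $z_0$ has standard deviation at most $C(1+|x|)$, and $\bar\delta\le1+|x|$. So $\P(|z_0|\le\bar\delta)\ge c\bar\delta/(1+|x|)$. On this event,
\[
\sigma(z_0+2\delta)-\sigma(z_0-2\delta)\ge c\min(1,\delta).
\]
Indeed, the interval lies in $[-3,3]$ if $\delta\le1$ and contains $[-1,1]$ if $\delta\ge1$.

The Gaussian $w\cdot v$ is independent of $(z,z_0)$. Given $(z,z_0)$, monotonicity shows that $|\alpha\sigma(z)-\sigma(z')|$ is at least half of the above gap on one of the events $\{w\cdot v\ge2\}$ and $\{w\cdot v\le-2\}$. Now use \eqref{eq:u} and $|x|\min(1,\delta)=a/\bar\delta$.
\end{proof}

\begin{lemma}\label{lem:occ}
Let $|x|,|x'|\le R\sqrt n$ and $a_m=|X_m(x)\wedge X_m(x')|$, with $a_0>0$. For $0<\eta<1$, with $C$ depending on $R$,
\[
\frac1n\sum_{m<n}\P(a_m\le\eta n)\le C\eta\log\Big(1+\frac C\eta\Big)+C\Big(\frac{\log(Cn/a_0)}{\sqrt n}\Big)^{1/2}.
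\]
\end{lemma}

\begin{proof}
For $L\ge0$ let $g_L(r)=\log(L+r)$. As a radial function on $\R^{N-1}$ it is subharmonic, with Laplacian at least $L/(r(L+r)^2)$. So
\[
J_L(a,s)=\E\, g_L(|ae_1+s\zeta|)-g_L(a)
\]
is nonnegative and nondecreasing in $s$. Moreover
\begin{equation}\label{eq:gain}
J_0(a,s)=J_0(1,s/a)>0\quad(s>0),\qquad J_L(a,s)\ge\frac{cs^2}{aL}\quad(s\le a\le L).
\end{equation}
The second bound follows from It\^o's formula: at each time up to $s^2$, a Brownian motion from $ae_1$ has norm at most $2a$ with probability at least $c$.

Given the values of its neurons, a layer adds the $M$ columns of $V$ one after another, and \eqref{eq:bessel} applies to each addition. Hence $g_L(a_m)$ is a submartingale. Its conditional expected increment is at least $\E J_L(a,|u|)$, the contribution of the first column.

Let $r_m=1+\max(|X_m(x)|,|X_m(x')|)$, and let $\delta_m$ be the value of $\delta$ at layer $m$. Then $\E a_m\le\E r_m^2\le Cn$ for $m\le n$.

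On $\{\delta_m\le1\}$, Lemma~\ref{lem:kick} and \eqref{eq:gain} show that the expected increment of $\log a_m$ is at least $c/r_m$. Summing and using Jensen's inequality,
\[
\sum_{m<n}\E[r_m^{-1};\delta_m\le1]\le C\log(Cn/a_0).
\]
Since $\sum_{m<n}\E r_m\le Cn^{3/2}$, the Cauchy--Schwarz inequality gives
\[
\sum_{m<n}\P(\delta_m\le1)\le Cn^{3/4}\big(\log(Cn/a_0)\big)^{1/2}.
\]

Take $L=\eta n$. On $\{\delta_m>1,\ a_m\le L\}$ the expected increment of $g_L(a_m)$ is at least
\[
c\,\frac{\delta_m}{r_m}\cdot\frac{(a_m/\delta_m)^2}{a_mL}=\frac{c(r_m-1)}{r_mL}\ge\frac c{2L},
\]
because $r_m-1\ge\delta_m>1$. The total expected increment is at most $\E\log(1+a_n/L)\le\log(1+C/\eta)$. So the probabilities of these events sum to at most $C\eta n\log(1+C/\eta)$.
\end{proof}

\subsection{Free limits: proof of Theorem \ref{thm:flow}, and of Theorems \ref{thm:limit} and \ref{thm:cutoff}(b) in case (S)}\label{sec:freeS}

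If $a_0\ge e^{-o(\sqrt n)}$, Lemma~\ref{lem:occ} and Fatou's lemma show that every limit satisfies
\[
\E\int_0^11_{\{a_t<\eta\}}\,dt\le C\eta\log(1+C/\eta).
\]
Let $\eta\to0$, and repeat with $n$ replaced by its multiples. We get $a_t>0$ for almost every $t$, so the limit is free. Proposition~\ref{prop:away} gives the convergence in Theorem~\ref{thm:flow}.

In an admissible sequence the inputs may be parallel, so we look at the first layer. Let $|x'|\le|x|\le R$ and $\eps=|x-x'|$. Then $\eps^2=(1-\alpha)^2|x|^2+\delta^2$ and $\eps\le2|x|$. Since $z'-\alpha z=(1-\alpha)b+\delta\,w\cdot v$, the conditional variance of $z'$ given $z$ is
\[
(1-\alpha)^2\frac{s_b^2s_w^2|x|^2}{s_b^2+s_w^2|x|^2}+s_w^2\delta^2\ge c\eps^2 .
\]
As $\sigma'$ is bounded below on each interval $[-K,K]$, \eqref{eq:u} gives
\[
\P(|u|\le t\eps^2)\le\P(|z'|>K)+C_Kt .
\]
Also $\P(|ae_1+s\zeta|\le t\max(a,s))\le Ct$ whenever $\max(a,s)>0$, as one sees from the first coordinate. Applying this and \eqref{eq:bessel} to the $M$ columns in turn, we find that $\eps^2/a_1$ is tight, uniformly in the inputs. Lemma~\ref{lem:occ}, applied conditionally on the first layer, now shows that admissible limits are free.

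We have shown that $\E[Q^y\otimes Q^y]$ is the law of a free motion, both for $y\ne0$ and for $y=0$. So a.s.\ two independent samples from $Q^y$ never meet at a positive time, and no $Q^y_t$ has an atom. \qed

\subsection{Before the cut-off: proof of Theorem \ref{thm:cutoff}(a) in case (S)}

Let $w_j$ be the rows of $W$. If $|x-x'|\le1$, the decay of $\sigma'$ gives $|Tx-Tx'|\le(1+I(x))|x-x'|$, where
\[
I(x)=C\sum_{j\le M}|Ve_j|\,\frac{1+|w_j|^3}{1+(w_j\cdot x+b_j)^2}.
\]
Integrating over the component of $w_j$ along $x$ gives $\E I(x)\le C/(1+|x|)$.

We have $\P(|\Phi(x)|\ge c)\ge c$ uniformly in $x$. Since $\Delta|x|=(N-1)/|x|$, this implies $\E|Tx|-|x|\ge c/(1+|x|)$. Therefore, with $I_m$ the copy of $I$ in layer $m$,
\[
\E\sum_{m\le n}I_m(X_{m-1}(x))\le C\,\E|X_n(x)|\le C\sqrt n .
\]
The distance between the two trajectories can exceed $1$ by layer $n$ only if this sum exceeds $\log(1/\eps)$. This has probability at most $C\sqrt n/\log(1/\eps)\to0$. The same holds for any fixed multiple of $n$. \qed

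\subsection{Dimension: proof of Theorem \ref{thm:dim}}

Let $(S,D)$ have the law $\pi=\E[Q_1\otimes Q_1]$. By the proof of Proposition~\ref{prop:origin}, this is the invariant law on $G_2$ of
\[
\mathcal L=\A-\tfrac12(S\cdot\nabla_S+D\cdot\nabla_D).
\]
Fix $1<s<N-1$, put $p=s-1$, and let $F=(|S||D|)^{-p}(1-\eta\sin\omega)$. We have $\Delta|D|^{-p}=-p(N-2-p)|D|^{-p-2}$, and the spherical Laplacian of $\sin\omega$ is $(N-2)/\sin\omega-(N-1)\sin\omega$. So for small $\eta>0$,
\[
|D|^2\Delta_DF=|S|^2\Delta_SF\le-cF/\sin\omega .
\]
By \eqref{eq:rhoS},
\[
1\pm\rho(\theta)\ge\ell\sin\theta\ge\frac{2\ell|S||D|\sin\omega}{|S|^2+|D|^2}.
\]
Inserting this in \eqref{eq:gen} gives $\A F\le-cF/(|S||D|)$, and hence
\[
\mathcal LF=\A F+pF\le C-c(|S||D|)^{-s}.
\]
Apply Dynkin's formula up to exit times from compact sets and use $F\ge0$. The time average of the expectation of $(|S||D|)^{-s}$, from a fixed starting point, is then asymptotically at most $C$. Convergence to $\pi$ and truncation give
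\begin{equation}\label{eq:energy}
\E(|S||D|)^{-s}<\infty\qquad(1<s<N-1).
\end{equation}
Since $S$ has all moments, H\"older's inequality gives $\E|D|^{-s}<\infty$ for $0<s<N-1$. This yields $\P(|D|\le r)\le r^{N-1-o(1)}$. It also shows that $Q_1$ a.s.\ has finite $s$-energy, so the statement on Hausdorff dimension follows from Frostman's criterion.

For the lower bound, let $r\le1$ and let $f(D)$ be the Newton potential of a smooth radial probability density supported in $\{|D|\le r\}$ and bounded by $Cr^{-N}$. Then $-\Delta f$ is that density. The function $-D\cdot\nabla f$ is bounded, nonnegative, and equal to $c|D|^{2-N}$ for $|D|\ge1$. Stationarity gives $\E\,\mathcal Lf=0$, that is,
\[
\ell\,\E[\theta\,(-\Delta f)]=\E[-D\cdot\nabla f]\ge c .
\]
Using \eqref{eq:angle}, H\"older's inequality and \eqref{eq:energy},
\[
cr^N\le\E[\theta;|D|\le r]\le Cr^2\,\E\big[(|S||D|)^{-1};|D|\le r\big]\le Cr^2\,\P(|D|\le r)^{1-1/s}.
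\]
So $\P(|D|\le r)\ge cr^{(N-2)s/(s-1)}$, and the exponent tends to $N-1$ as $s\uparrow N-1$. \qed

\section{Pre-normalized blocks}

\subsection{A Lyapunov function}

Put $r=|D|/|S|$ and $q=(1-\rho(\theta))/(2r^2)$, so that
\[
|S|^2\A=(1-qr^2)|S|^2\Delta_S+q|D|^2\Delta_D .
\]
By \eqref{eq:rhoN} and \eqref{eq:angle}, $q$ is bounded,
\begin{equation}\label{eq:q}
q\le\chi\sin^2\omega+C\min(1,r^2),\qquad q-\chi\sin^2\omega\to0\ \text{ uniformly as }r\to0 .
\end{equation}
Let $\psi(\omega)=(N-2)(1+\kappa)/(1+\chi\sin^2\omega)$. Definition \eqref{eq:kappa} says that $\psi-(N-2)$ has mean zero on the sphere. It is therefore the spherical Laplacian of a smooth zonal function $h(\omega)$. For $\beta>0$ put
\[
H_\beta=\log|D|-\beta\log|S|+h(\omega).
\]
Then $|D|^2\Delta_DH_\beta=\psi$ and $|S|^2\Delta_SH_\beta=\psi-(N-2)(1+\beta)$. Consequently
\begin{equation}\label{eq:AH}
|S|^2\A H_\beta=(N-2)(\kappa-\beta)+\psi\,(q-\chi\sin^2\omega)+O(\min(1,r^2)).
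\end{equation}
For smooth $f$ we have
\begin{equation}\label{eq:chain}
\A f(H_\beta)=f'(H_\beta)\,\A H_\beta+f''(H_\beta)\,\Gamma,\qquad c\le|S|^2\Gamma\le C .
\end{equation}
Here $\Gamma=\frac{1+\rho}2|\nabla_SH_\beta|^2+\frac{1-\rho}2|\nabla_DH_\beta|^2$, and the lower bound comes from the radial derivative in $S$.

Let $(S_m,D_m)$ be the coordinates of $(X_m(x),X_m(x'))$. We will use that
\begin{equation}\label{eq:super}
\E|v+s\xi|^{-p}\le|v|^{-p}\qquad(0\le p\le1)
\end{equation}
for a standard Gaussian $\xi\in\R^N$, by superharmonicity. In particular $D_m$ a.s.\ never vanishes if $D_0\neq0$.

\begin{lemma}\label{lem:taylor}
Let $F$ be smooth on $(\R^N\setminus0)^2$ and homogeneous of degree $p'$ in $S$ and $p$ in $D$, where $|p|,|p'|\le1/4$. From a state with $|S|\ge1$ and $D\ne0$,
\[
\E F(S_1,D_1)-F(S,D)=\A F(S,D)+O(|D|^p|S|^{p'-3}).
\]
\end{lemma}

\begin{proof}
The increments are $V(\Phi(x)\pm\Phi(x'))/\sqrt2$. They are centered and uncorrelated, with covariances $(1\pm\rho)I$. So the second order Taylor polynomial has expectation $F+\A F$.

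By \eqref{eq:angle} and the Lipschitz bound on $\Psi$, the relative step $\eta=|S_1-S|/|S|+|D_1-D|/|D|$ satisfies $\E\eta^j\le C_j|S|^{-j}$. On $\{\eta\le1/2\}$ the remainder is at most $C\eta^3|D|^p|S|^{p'}$. On $\{\eta>1/2\}$ the Taylor polynomial itself has this bound. The contribution of $F(S_1,D_1)$ on that event is handled by H\"older's inequality with exponents $4,4,2$, using \eqref{eq:super} for negative powers and $\P(\eta>1/2)\le C|S|^{-6}$.
\end{proof}

Given $\beta\ne\kappa$, take $p$ with $p(\kappa-\beta)<0$ and $|p|$ small, and put
\[
U=e^{pH_\beta}\asymp|D|^p|S|^{-p\beta}.
\]
By \eqref{eq:q}--\eqref{eq:chain}, $|S|^2\A U/U$ is bounded, and it is at most $-c$ for small $r$. By Lemma~\ref{lem:taylor} there are $\delta,R_0>0$ such that
\begin{equation}\label{eq:drift}
\E U(S_1,D_1)-U(S,D)\le CU|S|^{-2}1_{\{r>\delta\}}\qquad\text{if }|S|\ge R_0 .
\end{equation}

The restriction on $|S|$ is harmless. In any two-point motion from the origin, $S$ is a Brownian motion run at the rate $1+\rho\ge c$, so $S_t\ne0$ for all $t>0$. By Lemma~\ref{lem:tight}, $|S_m|\to\infty$ in probability, uniformly for bounded inputs. Moreover $\min(1,R_0/|S_m|)$ is a supermartingale. So $\tau_m=\inf\{l\ge m:|S_l|<R_0\}$ satisfies
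\begin{equation}\label{eq:trans}
\P(\tau_m<\infty)\to0\quad\text{as }m\to\infty,\text{ uniformly for bounded inputs}.
\end{equation}

\subsection{The case $\kappa>1$: proof of Theorems \ref{thm:limit}, \ref{thm:norm}(a) and \ref{thm:cutoff}}\label{sec:freeN}

Consider an admissible sequence. Choose $1+2\gamma<\beta<\kappa$, so that $p<0$, and let $\nu=|p|(\beta-1)$. On $\{r>\delta\}$ we have $U\le C|S|^\nu$. By Lemma~\ref{lem:taylor}, after increasing $R_0$, the expected increment of $|S|^\nu$ is at least $c|S|^{\nu-2}$. So by \eqref{eq:drift}, for large $K$ the process $U_l-K|S_l|^\nu$, started at time $m$ and stopped at $\tau_m$, is a supermartingale.

By \eqref{eq:super} and the Cauchy--Schwarz inequality, $\E U_m\le C_m\eps^{-|p|}$. Since $\eps^{-1}\le n^{(\beta-1)/2}$ eventually,
\[
\E[U_{\lfloor n\rfloor};\tau_m=\infty]\le C_m\eps^{-|p|}+Cn^{\nu/2}\le C_m'n^{\nu/2}.
\]
Together with \eqref{eq:trans}, this shows that
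\[
\big|D_{\lfloor n\rfloor}/\sqrt n\big|^{-|p|}\,\big|S_{\lfloor n\rfloor}/\sqrt n\big|^{|p|\beta}
\]
is tight. At time one the limit has $S\ne0$ a.s., and hence $D\ne0$ a.s. By scale invariance of $\mathcal K$ the same holds at each $t>0$. By Fubini's theorem and Lemma~\ref{lem:area}, the limit is free. This proves Theorems~\ref{thm:limit} and \ref{thm:cutoff}(b), and the absence of atoms follows as in Section~\ref{sec:freeS}.

For Theorem~\ref{thm:cutoff}(a), choose $\beta>\kappa$ with $\eps n^{(\beta-1)/2}\to0$, so that $p>0$. Fix $m$ so that \eqref{eq:trans} is small. The map $X_m$ is a.s.\ Lipschitz near $x$, and $X_m(x)\ne0$, so $U_m/\eps^p$ is tight. Fix $t>0$. By \eqref{eq:drift} and the maximal inequalities, the following holds with probability close to one for large $K$. We have $R_0\le|S_l|\le K\sqrt n$ for $m\le l\le tn+1$, and
\[
|D_l|\le K\eps|S_l|^\beta
\]
from time $m$ up to and including the first time that $r_l>\delta$. Up to that time, $r_l\le K^\beta\eps n^{(\beta-1)/2}\to0$ for $l\le tn+1$. So that time is not reached, and $\max_{l\le tn+1}|D_l|=o(\sqrt n)$. \qed

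\subsection{The case $\kappa\le1$: proof of Theorems \ref{thm:limit} and \ref{thm:norm}(a)}\label{sec:ordered}

By (F2) and \eqref{eq:sym}, $\E[Q\otimes Q]$ is the law of a scale invariant two-point motion from the origin. We show that it has $D\equiv0$.

Let $H=H_1$. It is homogeneous of degree zero in $(S,D)$, and $e^H\asymp r$. Since $\psi>0$ and $\kappa\le1$, \eqref{eq:q} and \eqref{eq:AH} give
\[
|S|^2\A H\le C\min(1,r^2)\le Ce^H .
\]
Let $g(s)=\exp(-Ke^s)$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
\[
f_L(s)=\int_s^\infty g(v)\vartheta(v/L)\,dv .
\]
The function $f_L(H)$ is bounded, and it extends smoothly to $\{D=0,\ S\ne0\}$, near which it is constant. For $K$ large, independently of $L$, \eqref{eq:chain} gives
\[
|S|^2\A f_L(H)\ge e^Hg(H)\vartheta(H/L)-\frac CL1_{\{H\le-L\}} .
\]
For large $L$, the event $\{H\le-L\}$ implies $|D|\le|S|$, and so $|S|^{-2}\le2|Y_t|^{-2}$. The latter is integrable because $N\ge3$.

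By scale invariance, $f_L(H)$ has the same expectation at times $1$ and $2$. It\^o's formula, localization and Fatou's lemma give
\[
\E\int_1^2|S_t|^{-2}e^{H}g(H)\vartheta(H/L)\,dt\le C/L .
\]
Letting $L\to\infty$ shows that a.s.\ $D_t=0$ for almost every $t\in[1,2]$. By scaling and continuity, $D\equiv0$.

Thus $Q$ is a point mass, which means that the solution from the origin is a function of $B$. By (F1) and Lemma~\ref{lem:joint}, every component of any $k$-point motion from the origin equals this function of the common noise. Lemma~\ref{lem:tight} now gives Theorem~\ref{thm:limit}(a). \qed

\subsection{Growth exponents: proof of Theorem \ref{thm:norm}(b)}

By isotropy, the variables $|\Phi_m(X_{m-1}(x))|^2$ are i.i.d.\ with mean one. So $(X_n(x))$ has the law of a Brownian motion sampled at the partial sums of an independent i.i.d.\ sequence with mean one. The law of the iterated logarithm and the Dvoretzky--Erd\H os rate of escape in dimension $N\ge3$ give
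\begin{equation}\label{eq:escape}
|X_n(x)|=n^{1/2+o(1)}\quad\text{a.s.}
\end{equation}

Let $\kappa<1$. We have shown that $r_m\to0$ in probability. Apply \eqref{eq:drift} with $\beta=1$, so that $p>0$ and $U\asymp r^p$. For $0<\delta'\le\delta$, the maximal inequality gives
\[
\P\Big(\sup_{l\ge m}r_l>\delta'\Big)\le\P(\tau_m<\infty)+\E\min\big(1,C(r_m/\delta')^p\big)\to0 .
\]
Hence $r_n\to0$ a.s., and $|S_n|\sim\sqrt2|X_n(x)|$.

For each $\beta\ne\kappa$ the chain therefore eventually stays in the region where $U$ is a nonnegative supermartingale. So $\limsup_nU_n<\infty$ a.s. For $\beta>\kappa$ this bounds $|D_n|$ above by a random multiple of $|S_n|^\beta$, and for $\beta<\kappa$ it bounds it below in the same way. With \eqref{eq:escape} we get $|D_n|=n^{\kappa/2+o(1)}$.

Now let $\kappa$ be arbitrary. By Rademacher's theorem, isotropy and Fubini's theorem, $\Psi$ is a.s.\ differentiable at any given point. For a unit tangent vector $e$, dominated convergence gives $\E|\partial_e\Psi|^2=\chi$ and $\E\,\Psi\cdot\partial_e\Psi=0$.

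Fix $v_0\ne0$, put $v_n=DX_n(x)v_0$, and let $\omega$ be the angle between $X_n$ and $v_n$. The increments of $(X_n,v_n)$ are centered and uncorrelated, with covariances $I$ and $\chi\sin^2\omega\,|v|^2|X|^{-2}I$. They are conditionally Gaussian, and their relative sizes obey the same bounds as before. So Lemma~\ref{lem:taylor} holds for $(X,v)$ in place of $(S,D)$, with the operator
\[
\A'=\tfrac12\big(\Delta_X+\chi\sin^2\omega\,|v|^2|X|^{-2}\Delta_v\big).
\]
For this operator $|X|^2\A'H_\beta=(N-2)(\kappa-\beta)/2$ exactly. Hence $U$ is a supermartingale throughout $\{|X|\ge R_0\}$, and the same argument gives $|v_n|=n^{\kappa/2+o(1)}$ a.s. Letting $v_0$ run through a basis completes the proof. \qed

\end{document}
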